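# Learning Deep Random Cascades of Input Strictly Local Functions From Their Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factors of a composition of string functions cannot always be recovered from its input-output pairs. This paper asks whether such failures are the rule or the exception. We consider cascades of $d$ input strictly 2-local functions over $n$ letters, each of which replaces every bigram by a letter. For large $n$ and all $d\le\exp(n^{1/2000})$, we give an algorithm that recovers every function in almost every cascade, up to renaming of the intermediate letters. It uses time and data polynomial in both $n$ and $d$, although for $d\ge n$ the smallest transducer for the composition almost always has superpolynomial size. We also show that almost no cascade can be recovered once $d\ge e^{2n}$.

**Keywords:** input strictly local functions, function decomposition, strong learning, average-case identification

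## 1. Introduction

A phonological grammar is commonly modeled as a composition of local string functions, of which a learner observes only the combined effect. Hua and Jardine (2021) initiated the study of learning the individual functions from such data. They observe that this is impossible in general, since one function can obscure the inputs of the next. They then solve the case of a homomorphism followed by a *simplex* input strictly 2-local (ISL$_2$) function, which changes one symbol in one context. Their learner is *semi-strong*: it identifies the composition and one of its two factors.

This paper asks whether the impossibility is typical. If the functions are chosen at random, so that all of them are context-dependent and all of them lose information, can they be recovered? And how many can be composed before the answer changes?

We answer these questions for ISL$_2$ functions that write one letter for each bigram. Over a large alphabet of $n$ letters, almost every composition of $d\le\exp(n^{1/2000})$ such functions can be completely decomposed in time polynomial in $n$ and $d$ (Theorem 11). For $d\ge e^{2n}$, almost none can be decomposed by any method (Proposition 12). The greatest recoverable depth is therefore $\exp(n^{\Theta(1)})$.

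The usual learners for subsequential and ISL functions (Oncina et al., 1993; Chandlee et al., 2014) construct a transducer for the whole function, and Hua and Jardine decompose such a transducer. Here it is too large to construct. Our algorithm instead examines pairs of inputs with a common prefix. Each function in the cascade may push the end of the common prefix to the right, and the total displacement is visible in the outputs. Five letters around the branching point force a displacement of 0, 1 or 2 in the next two functions. We prove that the average of all remaining displacement is almost independent of these letters. This gives a signal of constant size at every depth.

Several ingredients have precedents. The study of typical rather than worst-case automata goes back to Trakhtenbrot and Barzdin (1973); see also Freund et al. (1997). Following two inputs through freshly randomized local rules is the annealed model of Derrida and Pomeau (1986). Recovering a computation stage by stage from the statistics of an observable total is the principle of Kocher's (1996) timing attack. For cellular automata, Voorhees (1990) shows how to divide one rule by another that is already known.

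Deep random models have also been learned layer by layer (Arora et al., 2014; Arunachalam et al., 2026), and there the main difficulty is the dependence on depth. The sample bound of Ren et al. (2026) for random hierarchical grammars is exponential in the number of levels. Fefferman et al. (2024), whose use of light cones is close in spirit to our method, learn random brickwork quantum circuits in polynomial time at logarithmic depth. For random networks with sign activations, Das et al. (2019) show that learnability decays exponentially with depth. To our knowledge, no result on recovering the factors of random local string functions was known even for $d=2$.

Section 2 fixes notation. Section 3 states the learning problem and the conditions under which we solve it. Section 4 gives the algorithm and the main theorem, and Section 5 discusses its limits. The Appendix proves that almost all cascades satisfy the conditions.

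## 2. Preliminaries

### 2.1. Strings and functions on strings

Let $\Sigma=\{1,\dots,n\}$. We write $\lambda$ for the empty string, $w^R$ for the reversal of $w$, and $w\wedge v$ for the longest common prefix of $w$ and $v$. For $f:\Sigma^*\to\Sigma^*$, put $f^p(w)=\bigwedge_u f(wu)$. The *tail function* $f_w$ is defined by $f(wu)=f^p(w)f_w(u)$. A subsequential transducer for $f$ needs at least one state for each tail function. The function $f$ is *ISL$_2$* if nonempty strings with the same last letter have the same tail function (Chandlee, 2014).

### 2.2. Probability

We use Markov's inequality and two other bounds.

*Hoeffding's inequality* (Hoeffding, 1963). The average of $M$ independent variables with values in $[0,\ell]$ differs from its expectation by at least $0.1$ with probability at most $2\exp(-M/(50\ell^2))$.

*Janson's inequality* (Janson et al., 2000, Theorem 2.14). Select the elements of a finite set independently. Given nonempty subsets $A_1,\dots,A_r$, let $I_k$ indicate that all of $A_k$ is selected. Put $\mu=\sum_k\mathbb E I_k$ and $\bar\Delta=\sum\mathbb E[I_kI_l]$, where the latter sum is over ordered pairs with $A_k\cap A_l\ne\emptyset$, including $k=l$. Then
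$$\Pr\Big[\sum_k I_k\le\mu/2\Big]\le\exp\big(-\mu^2/(8\bar\Delta)\big).$$
For a binomial variable this is Chernoff's bound $e^{-\mu/8}$.

## 3. Learning paradigm

### 3.1. Cascades

**Definition 1 (Cascade)** A *table* is a map $g:\Sigma^2\to\Sigma$, with *rows* $g(a,\cdot)$ and *columns* $g(\cdot,b)$. It represents the ISL$_2$ function
$$g(\sigma_1\sigma_2\cdots\sigma_r)=g(\sigma_1,\sigma_2)\,g(\sigma_2,\sigma_3)\cdots g(\sigma_{r-1},\sigma_r),$$
whose value is $\lambda$ for $r\le1$. A *cascade* of *depth* $d$ is a sequence of tables $(g_1,\dots,g_d)$, called its *layers*. We write $h_j=g_j\circ\cdots\circ g_1$, with $h_0$ the identity, and $h=h_d$.

These functions are the block maps of Hedlund (1969) with window length two. An ISL$_2$ transducer that writes one letter per letter read, and nothing at the end, is a table together with a rule for the first letter. If $d$ such transducers are composed, deleting the first $d$ letters of each output gives the composition of their tables. Our results thus also recover all word-internal transitions of such transducers.

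The names of the intermediate letters cannot affect $h$. The strongest possible learning goal is therefore to identify the cascade up to the following relation.

**Definition 2 (Equivalence)** Cascades $(g_j)$ and $(g'_j)$ of depth $d$ are *equivalent* if there are permutations $\pi_0,\dots,\pi_d$ of $\Sigma$, with $\pi_0$ and $\pi_d$ the identity, such that $g'_j(\pi_{j-1}a,\pi_{j-1}b)=\pi_jg_j(a,b)$ for all $j,a,b$.

The learner receives $n$, $d$ and a list of inputs together with their images under $h$. It must return a cascade equivalent to the target. The inputs will be chosen in advance, independently of the target.

Unless stated otherwise, $n$ exceeds a sufficiently large absolute constant, and
$$2\le d\le\exp(n^{1/2000}),\qquad \ell=nd,\qquad K=\lceil n^{1/1000}\rceil .$$

### 3.2. Forks

**Definition 3 (Fork)** A *fork* is a pair $x=(uv,uv')$ with $u,v,v'\in\Sigma^\ell$. In a *random fork* these three strings are independent and uniform. The *front* of $x$ at depth $j$ is
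$$F_j=|h_j(uv)\wedge h_j(uv')|+j-\ell .$$

Number the input positions $-\ell+1,\dots,\ell$, and write the output of each bigram at the position of its second letter. Then $F_j$ is the last position of the common prefix at depth $j$, and $0\le F_0\le\dots\le F_d\le\ell$. We use $\Pr_x$ and $\mathbb E_x$ for a random fork and a fixed cascade.

**Definition 4 (Pattern and forced gain)** A *pattern* is a tuple $P=(a;b,c;b',c')$ of letters with $b\ne b'$. A fork has pattern $P_i=P$ at depth $i$ if $h_i(uv)$ reads $abc$ and $h_i(uv')$ reads $ab'c'$ at positions $F_i,F_i+1,F_i+2$. If $F_i>\ell-2$, then $P_i$ is undefined.

For $i\le d-2$, write $g=g_{i+1}$ and $g'=g_{i+2}$. The *forced gain* of $P$ is
$$s_i(P)=\begin{cases}0&\text{if } g(a,b)\ne g(a,b'),\\ 2&\text{if } g(a,b)=g(a,b')\text{ and } g'(g(abc))=g'(g(ab'c')),\\ 1&\text{otherwise.}\end{cases}$$
The graph $\Gamma_i$ has vertex set $\Sigma^2$. It joins $bc$ to $b'c'$ if $b\neq b'$ and $s_i(a;b,c;b',c')=2$ for some $a$.

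Every fork with $P_i=P$ satisfies $F_{i+2}\ge F_i+s_i(P)$.

**Example 1** Let $g$ be the table on three letters with rows $(1,1,2)$, $(3,2,1)$ and $(2,3,3)$. The pattern $(2;1,3;2,2)$ has forced gain 0. The pattern $(1;1,3;2,2)$ has forced gain 2, since $g(113)=g(122)=12$. For $(1;1,3;2,1)$ we have $g(121)=13$, so the forced gain is 2 if $g'(1,2)=g'(1,3)$ and 1 otherwise. Thus an edge of $\Gamma_i$ may join bigrams with different images under $g$.

### 3.3. Conditions on the functions and their interaction

**Definition 5 (Typical cascade)** A cascade is *typical* if it satisfies the following conditions.

- **(T1)** For all $0\le i<d$ and all patterns $P$, $\Pr_x[P_i=P]\ge n^{-5.1}$.
- **(T2)** For each $0\le i\le d-2$ there is a number $\kappa_i$ such that, for all patterns $P$,
$$\big|\,\mathbb E_x[F_d-F_i\mid P_i=P]-\kappa_i-s_i(P)\,\big|\le0.1 .$$
- **(T3)** For each $0\le i\le d-2$, the function $s_i$ takes the value 0. Moreover, two distinct bigrams have the same image under $g_{i+1}$ iff they have at least $\sqrt n$ common neighbors in $\Gamma_i$.

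Condition (T1) plays the role of Hua and Jardine's *witnessing*: the earlier layers do not hide the inputs of the next one. Condition (T2) says that the later layers do not hide its effect. Condition (T3) says that this effect determines its table.

**Lemma 6** *All but a fraction $\exp(-n^{1/2000})$ of the cascades of depth $d$ are typical.*

The proof occupies Appendices A.1–A.4.

## 4. Algorithm

### 4.1. Decomposition of the cascade

Suppose that the first $i$ layers are known up to renaming. Applying them to a fork gives $F_i$ and a renamed copy of $P_i$, while the observed outputs give $F_d$. By (T2), averaging $F_d-F_i$ over forks with the same pattern reveals the forced gains. By (T3), these reveal the next layer. The last layer is read directly from its inputs and outputs.

**Algorithm 1**

*Data:* a list of forks and the images of their strings under $h$.

1. Compute $F_d$ for each fork, and make a working copy of each fork.
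2. For $i=0,\dots,d-2$:
   - (a) Compute the front $F_i$ and the pattern of each working copy.
   - (b) For each pattern $P$, let $A(P)$ be the average of $F_d-F_i$ over the copies with pattern $P$.
   - (c) Let $\hat s(P)$ be the integer nearest to $A(P)-\min_{P'}A(P')$. Build the graph of Definition 4 from $\hat s$.
   - (d) Put two distinct bigrams in the same class iff they have at least $\sqrt n$ common neighbors. Number the classes $1,2,\dots$, and let $\hat g_{i+1}$ map each bigram to the number of its class.
   - (e) Apply $\hat g_{i+1}$ to all working copies.
3. Read off $\hat g_d$ by aligning the bigrams of the working copies with the observed outputs.
4. Return $(\hat g_1,\dots,\hat g_d)$.

The algorithm aborts if a step is undefined or produces more than $n$ classes.

### 4.2. Sufficient sample and complexity

**Definition 7 (Sufficient sample)** A list of forks is *sufficient* for a typical cascade if the following holds for every $i<d$ and every pattern $P$. Some fork in the list has $P_i=P$, and the average of $F_d-F_i$ over these forks is within $0.1$ of $\mathbb E_x[F_d-F_i\mid P_i=P]$.

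**Lemma 8** *Let $0<\varepsilon<1$. For every typical cascade, a list of $N\ge n^8d^2\ln(2d/\varepsilon)$ independent random forks is sufficient with probability at least $1-\varepsilon$.*

**Proof** Fix $i$ and $P$. By (T1) and Chernoff's bound, at least $Nn^{-5.1}/2$ forks have $P_i=P$, except with probability $\exp(-Nn^{-5.1}/8)$. Given which forks these are, they are independent samples from the conditional distribution. By Hoeffding's inequality, their average is off by more than $0.1$ with probability at most $2\exp(-N/(100n^{7.1}d^2))$. Summing over $i$ and $P$ bounds the failure probability by $3dn^5(\varepsilon/2d)^{n^{0.9}/100}\le\varepsilon$. ■

**Lemma 9** *On $N$ forks, Algorithm 1 uses $\mathcal O(Nnd^2+n^6d)$ operations on letters and numbers.*

**Proof** Each of the $d$ stages scans $2N$ strings of length at most $2\ell$. It also counts the common neighbors of at most $n^4$ pairs in a graph with $n^2$ vertices. ■

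### 4.3. Correctness proofs

**Lemma 10** *Given a sufficient sample for a typical cascade, Algorithm 1 returns an equivalent cascade.*

**Proof** We show by induction that at the start of stage $i$ the working copies are the images of the forks under $h_i$, renamed by a permutation $\pi_i$. This holds for $i=0$ with $\pi_0$ the identity.

Renaming preserves fronts, so $A(\pi_iP)$ is within $0.2$ of $\kappa_i+s_i(P)$. Since $s_i$ has minimum 0, the minimum of $A$ is within $0.2$ of $\kappa_i$. Hence $\hat s(\pi_iP)=s_i(P)$, and step 2(c) builds the image of $\Gamma_i$ under $\pi_i$.

By (T3), the maps $(a,b)\mapsto\hat g_{i+1}(\pi_ia,\pi_ib)$ and $g_{i+1}$ identify the same pairs of bigrams. So there is a permutation $\pi_{i+1}$ with $\hat g_{i+1}(\pi_ia,\pi_ib)=\pi_{i+1}g_{i+1}(a,b)$, which continues the induction.

Finally, every pattern, and thus every bigram, occurs at depth $d-1$. Step 3 therefore gives $\hat g_d(\pi_{d-1}a,\pi_{d-1}b)=g_d(a,b)$. ■

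These lemmas combine into our main result.

**Theorem 11** *Let $n$ be sufficiently large and $2\le d\le\exp(n^{1/2000})$. The typical cascades comprise all but a fraction $\exp(-n^{1/2000})$ of the cascades of depth $d$, and the following hold.*

1. *For every typical cascade, Algorithm 1 recovers all $d$ layers up to equivalence from the images of $\lceil n^8d^2\ln(2d/\varepsilon)\rceil$ random forks. It succeeds with probability at least $1-\varepsilon$ and runs in time polynomial in $n$, $d$ and $\log(1/\varepsilon)$.*
2. *There is a single list of $\mathcal O(n^{10}d^3\log n)$ forks from whose images Algorithm 1 recovers every typical cascade. A random list of this size has the property with probability at least $1-2^{-n}$.*
3. *Two typical cascades with the same composition are equivalent.*

**Proof** The first assertion and item 1 follow from Lemmas 6, 8, 9 and 10. For item 2, take $\varepsilon=2^{-n}n^{-n^2d}$ in Lemma 8 and sum over the at most $n^{n^2d}$ typical cascades. For item 3, run the algorithm on the list from item 2. Its answer depends only on the composition and is equivalent to both cascades. ■

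## 5. Discussion and conclusion

### 5.1. Limits of the result

The next proposition, proved in Appendix A.5, shows that one cannot proceed through the transducer of the composition. It also shows that some bound on the depth is needed, and that some cascades must be excluded.

**Proposition 12**

1. *For $n\le d\le\exp(n^{1/2000})$, all but a fraction $\exp(-n^{1/2000})$ of the cascades have a composition with at least $n^{K/2}$ tail functions. This is superpolynomial in $n$ and $d$.*
2. *For $d\ge e^{2n}$, any procedure that is given the whole function $h$ returns an equivalent cascade for only an $o(1)$ fraction of the cascades, as $n\to\infty$.*
3. *For all $n\ge4$ and $d\geq1$, a list of inputs that distinguishes all compositions of cascades of depth $d$ has total length at least $2^d-1$.*

Theorem 11 is asymptotic, and its exponents have not been optimized. It gives no guarantee for alphabets the size of a phoneme inventory. Uniformly random tables are also unlike phonological processes, which leave most sounds unchanged. What the theorem shows is that many interacting, information-losing processes need not obstruct the learning of each process. The evidence it uses is of a familiar kind: related forms, and the point at which their outputs diverge.

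### 5.2. Future work

We have proved uniqueness among typical cascades. It remains open whether the composition of a typical cascade can have a second, atypical factorization of the same depth. Our data also contain long shared prefixes, and we do not know whether independent uniform inputs suffice at large depth. Finally, it would be useful to treat wider windows, tables biased toward faithful outputs, and an initial letter-to-string homomorphism as in Hua and Jardine's model of the lexicon.

## Appendix

From now on, all table entries are independent and uniform. A property of the cascade holds *with high probability* (w.h.p.) if it fails with probability at most $(nd)^{\mathcal O(1)}e^{-K}$, with an absolute implied constant. This allows union bounds over polynomially many events. Since $\ln d\le\sqrt K$, such a failure probability is below $\exp(-n^{1/2000})$. Lemma 6 thus follows from Lemmas 17, 19 and 20 below.

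### A.1. Accidents and regular forks

Consider at most $K$ independent random forks passing through the same random cascade. Extend each common prefix infinitely to the left with independent uniform letters. This changes neither fronts nor patterns. Put $F_{-1}=0$. The *history* $H_t$ consists of the forks and $g_1,\dots,g_t$, and $H_{-1}$ is empty.

A *cell* is a position $p\le\ell$ in one string of one fork, where the two strings of a fork share their cells for $p\le0$. We write $\xi-k$ for the cell $k$ places to the left of $\xi$, and $X_j(\xi)$ for the letter of $\xi$ at depth $j$. Thus
$$X_j(\xi)=g_j\big(X_{j-1}(\xi-1),X_{j-1}(\xi)\big).$$
Two distinct cells are *fused* at depth $j$ if they lie in the same fork at the same position $p\le F_j$. Fused cells have the same letter and remain fused. A set of cells is *unfused* at depth $j$ if no two of its members are fused there.

For a finite set $U$ of cells, define:

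- $D_j(U)$, the number of distinct letters on $U$ at depth $j$;
- the *excess* $\operatorname{exc}_j(U)=|U|-D_j(U)$, with $\operatorname{exc}_{-1}(U)=0$;
- the number of *accidents* $\operatorname{acc}_j(U)$, which for $j\geq 1$ is the number of distinct bigrams that $g_j$ reads at the cells of $U$, minus $D_j(U)$, and for $j=0$ is $\operatorname{exc}_0(U)$;
- $U^+=\{\xi-k:\xi\in U,\ 0\le k<K\}$.

For an interval $J$, let $\operatorname{acc}_J(U)$ be the sum of $\operatorname{acc}_j(U)$ over $j\in J\cap\{0,\dots,d\}$. Accident counts are monotone in $U$. A set of bigrams has at least as many members as it has distinct first letters or distinct second letters. Hence
$$D_j(U)\ge\max\{D_{j-1}(U),D_{j-1}(U-1)\}-\operatorname{acc}_j(U)\qquad(j\ge1).\tag{1}$$
In particular,
$$\operatorname{exc}_j(U)\le\operatorname{exc}_t(U)+\operatorname{acc}_{(t,j]}(U)\qquad(-1\le t\le j).\tag{2}$$

**Lemma 13** *Let $-1\le t<j\le d$ with $j-t\le K^3$, and let $U$ be a set of at most $K^3$ cells determined by $H_t$. For every $q>0$, $\Pr[\operatorname{acc}_{(t,j]}(U)\ge q]\le n^{-0.99q}$.*

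**Proof** Reveal the layers in order. Within a layer, first reveal its values on the distinct bigrams read at $U$, one at a time. At depth 0, first reveal the letters of $U$ one at a time. An accident is a draw that repeats an earlier draw of the same layer. There are at most $K^6$ draws, and each is an accident with conditional probability at most $K^3/n$. The probability in question is therefore at most $(K^9/n)^{\lceil q\rceil}$. ■

Call depth $t$ *separated* if any two distinct cells $\xi,\xi'$ at positions at least $t-\ell$ that are not fused at depth $t$ satisfy $X_t(\xi-k)\ne X_t(\xi'-k)$ for some $0\le k<K$. The next lemma says that, under separation, repeated letters must come from recent accidents.

**Lemma 14**

1. *Suppose that depth $t\le d-K$ is separated, and that $U$ is unfused at depth $t$ and has positions at least $t-\ell$. If $\operatorname{acc}_{(t,t+K]}(U^+)=0$, then $\operatorname{exc}_{t+K}(U)=0$.*
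2. *Suppose that all depths below $j$ are separated, and that $U$ is unfused at depth $j$ and has positions greater than $j-\ell-K$. If $\operatorname{exc}_j(U)\ge q$ for an integer $q\ge1$, then $\operatorname{acc}_{(j-qK,j]}(U^+)\ge q$.*

**Proof** For item 1, each of the $K$ layers is injective on the bigrams that it reads at $U^+$. Suppose that distinct $\xi,\xi'\in U$ have the same letter at depth $t+K$. By induction on $r\le K$, the cells $\xi-k$ and $\xi'-k$ have the same letter at depth $t+K-r$ for all $0\le k\le r$. The case $r=K$ contradicts separation.

For item 2, if $j<qK$, apply (2) with $t=-1$. Otherwise divide $(j-qK,j]$ into $q$ blocks of $K$ layers. If there are fewer than $q$ accidents on $U^+$, some block $(t,t+K]$ has none. Since $t\le j-K$, item 1 applies and gives $\operatorname{exc}_{t+K}(U)=0$. Then (2) gives $\operatorname{exc}_j(U)<q$, a contradiction. ■

A *zone* consists of all cells of one fork with positions in an interval $(p-3K,p]$, where $-2\ell<p\le\ell$. Call the forks *regular* if $\operatorname{acc}_J(V)<K$ for every union $V$ of two zones and every interval $J$ of at most $K^2$ depths. By Lemma 13,
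$$\Pr[\text{the forks are not regular}]\le(3\ell K)^2(d+2)^2n^{-0.99K}\le n^{-0.9K}.\tag{3}$$
Applying Markov's inequality to the case of one fork, w.h.p.
$$\Pr\nolimits_x[x\text{ is not regular}]\le n^{-K/2}.\tag{4}$$

**Lemma 15** *If the forks are regular, then every depth is separated. Moreover, each fork satisfies $F_{j'}-F_j<2K$ whenever $-1\le j\le j'\le\min(j+K^2,d)$.*

**Proof** Suppose that $j$ is the least depth that is not separated, as shown by cells $\xi,\xi'$. For $0\le k<K$, join $\xi-k$ to $\xi'-k$ by an edge. In these edges, replace each second-string cell that is fused at depth $j$ by its partner in the first string. The resulting set $U$ of endpoints is unfused at depth $j$, and each edge joins cells with the same letter.

No edge is a loop. A loop would put $\xi$ and $\xi'$ at the same position $p$ in the two strings of one fork, with $p-k\le F_j$. These strings also agree at positions $p-k,\dots,p$, so $\xi$ and $\xi'$ would be fused.

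In order of decreasing $k$, each edge has an endpoint to the right of all earlier endpoints. The $K$ edges thus form a forest, and $\operatorname{exc}_j(U)\ge K$. Since $U^+$ lies in two zones, Lemma 14(2) with $q=K$ contradicts regularity.

Now suppose that $F_{j'}\ge F_j+2K$ in some fork. Let $U$ be its $4K$ cells at positions $F_j+1,\dots,F_j+2K$. Then $\operatorname{exc}_{j'}(U)\ge2K$. But $U$ is unfused at depth $j$, and $U^+$ lies in one zone. Lemma 14(2) and regularity give $\operatorname{exc}_j(U)<K$, which also holds trivially if $j=-1$. Then (2) and regularity give $\operatorname{exc}_{j'}(U)<2K$, a contradiction. ■

In particular, regular forks satisfy
$$F_d\le2K+2(d+1)/K\le\ell-K^3.\tag{5}$$

### A.2. Every pattern occurs

Put $T=2K^2$ and $i^*=\min(i+T,d)$. The *extended pattern* $Q_i\in\Sigma^6$ consists of the letter at position $F_i-1$ at depth $i$, followed by $P_i$. For $i\le d-2$, let $E_{i,P}$ be the event that $P_i=P$ and $F_{i^*}-F_i>s_i(P)$.

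**Lemma 16** *W.h.p., for all $i$, $Q$ and $P$ for which these events are defined,*
$$\Pr\nolimits_x[Q_i=Q]\le n^{-5.92}\qquad\text{and}\qquad\Pr\nolimits_x[E_{i,P}]\le n^{-5.4}.$$

**Proof** Take $m=\lfloor K/10\rfloor$ forks. For any event $E$ concerning one fork and the cascade, $\mathbb E[\Pr_x[E]^m]$ is the probability that all $m$ forks satisfy $E$. We bound this probability by counting accidents.

Let $t=\max(i-K^2,-1)$. Let $W$ consist of the cells whose position is within $3K$ of the front $F_t$ of their fork, and put
$$\alpha=\operatorname{acc}_{(t,i]}(W),\qquad\beta=\operatorname{acc}_{(i,i^*]}(W).$$
Lemma 13 applies to $\alpha+\beta$.

Assume that the forks are regular. Let $U$ be any set of at most $7m$ cells that is unfused at depth $i$ and lies at positions $F_i-1,\dots,F_i+3$ of the respective forks. Then $U^+\subseteq W$ by Lemma 15. Since $7m\le K$, Lemma 14(2) gives
$$\operatorname{exc}_i(U)\le\alpha.\tag{6}$$
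Let $U_k$ and $U'_k$ be the sets of cells at position $F_i+k$ in the first and second strings of the forks, respectively. Put $V=U_0\cup U_1\cup U_2\cup U'_1\cup U'_2$.

If all forks have $Q_i=Q$, then the $6m$ cells of $U_{-1}\cup V$ carry at most six letters. So $\alpha\ge6m-6$. By (3) and Lemma 13,
$$\mathbb E\big[\Pr\nolimits_x[Q_i=Q]^m\big]\le n^{-0.9K}+n^{-0.99(6m-6)}\le2n^{6-5.94m}.$$
By Markov's inequality, the first bound fails with probability at most $2n^{6-0.02m}\le e^{-K}$.

Suppose next that all forks satisfy $E_{i,P}$, and write $s=s_i(P)$. The set $V$ carries at most five letters at depth $i$. We claim that $\alpha+\beta\ge5.5m-5$.

*Case $s=2$.* Let $Z=U_3\cup U'_3$. Applying (6) to $V\cup Z$ gives $D_i(Z)\ge7m-5-\alpha$. At depth $i^*$ the cells of $Z$ are fused in pairs, so $D_{i^*}(Z)\le m$. By (1), $\alpha+\beta\ge6m-5$.

*Case $s\in\{0,1\}$.* Put $\tau=i+s+1$, $D=D_\tau(U_s)$ and $\beta_1=\operatorname{acc}_{(i,\tau]}(W)$. Applying (6) to $U_{-1}\cup V$ gives $D_i(U_{-1})\ge6m-5-\alpha$. Now apply (1) $s+1$ times, moving one position to the right each time. This gives
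$$\alpha+\beta_1\ge6m-5-D.$$

By the definition of $s$, every fork has $F_\tau=F_i+s$, so $i^*>\tau$. At depth $\tau$, all cells of $U_{s+1}$ carry one letter, determined by $P$ and the tables. All cells of $U'_{s+1}$ carry one different letter. In each fork the predecessors of these two cells carry the same letter. Hence layer $\tau+1$ reads exactly $2D$ distinct bigrams on $U_{s+1}\cup U'_{s+1}$.

At depth $i^*$ this set carries at most $m$ letters. Therefore
$$\beta-\beta_1\ge\max(0,2D-m)\ge D-m/2.$$
Adding the two inequalities proves the claim.

By (3) and Lemma 13, $\mathbb E[\Pr_x[E_{i,P}]^m]\le2n^{5-5.445m}$. The second bound thus fails with probability at most $2n^{5-0.045m}\le e^{-K}$. A union bound over $i$, $Q$ and $P$ finishes the proof. ■

**Lemma 17** *Condition (T1) holds w.h.p.*

**Proof** For $i=0$, prescribing the five input letters at positions $0,1,2$ shows that each pattern has probability at least $n^{-5}$.

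Let $i\ge1$, and put $\nu(Q)=\Pr_x[Q_{i-1}=Q]$. By Lemma 16, (4) and (5), w.h.p. $\nu$ is bounded by $n^{-5.92}$ and has total mass at least $0.9$. These two properties depend only on $g_1,\dots,g_{i-1}$. Fix such tables.

Let $S$ be the set of $Q$ that have six distinct letters and satisfy $\nu(Q)\ge n^{-6}/4$. Its mass is at least $0.9-15n^{-0.92}-1/4\ge1/2$, so $|S|\ge n^{5.92}/2$. By averaging, we can color $\Sigma$ with six colors so that the set
$$S'=\{Q\in S:\text{the $k$th letter of $Q$ has color $k$ for all $k$}\}$$
has size at least $6^{-6}|S|$.

Fix a pattern $P=(p_1;p_2,p_3;p_4,p_5)$. *Select* a bigram with colors $(1,2)$, $(2,3)$, $(3,4)$, $(2,5)$ or $(5,6)$ if $g_i$ maps it to $p_1$, $p_2$, $p_3$, $p_4$ or $p_5$, respectively. These selections are independent and have probability $1/n$.

Each $Q=(z,a,b,c,b',c')\in S'$ has five bigrams $za,ab,bc,ab',b'c'$, which form a tree on its letters. If all five are selected, then $Q_{i-1}=Q$ implies $P_i=P$, because $p_2\ne p_4$. The expected number of such $Q$ is
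$$\mu=|S'|n^{-5}\ge6^{-6}n^{0.92}/2.$$

Any $k\ge1$ of the bigrams of $Q$ involve at least $k+1$ letters. So at most $n^{5-k}$ members of $S'$ share exactly these bigrams with $Q$, and each contributes $n^{-5}n^{-(5-k)}$ to $\bar\Delta$. Hence $\bar\Delta\le31\mu$.

By Janson's inequality, at least $\mu/2$ members of $S'$ have all their bigrams selected, except with probability $e^{-\mu/248}\le e^{-K}$. In that case $\Pr_x[P_i=P]\ge\mu n^{-6}/8\ge n^{-5.1}$. ■

### A.3. Later layers forget the pattern

Let $\Delta_j=F_j-F_{j-1}$.

**Lemma 18** *W.h.p., for all patterns $P$ and all $i\ge0$ and $j$ with $i+T\le j\le d$,*
$$\big|\operatorname{Cov}_x(\mathbf 1[P_i=P],\Delta_j)\big|\le n^{-K/4}.$$

**Proof** Take two forks $x,y$, and put
$$t=j-T,\qquad Y=\Delta_j(x)\Delta_j(y),\qquad M=\mathbb E[Y\mid H_t].$$
We first show by a coupling argument that $M$ is nearly constant.

For $t\le\tau<j$, the *window* at depth $\tau$ consists of the cells whose position is within $T$ of the front $F_\tau$ of their fork, omitting second-string cells that are fused at depth $\tau$. Call depth $\tau$ *clean* if $F_\tau+T\le\ell$ in both forks and all cells of the window have distinct letters at depth $\tau$. Let $Y_\tau=Y$ if $F_j-F_\tau<T$ in both forks, and let $Y_\tau=0$ otherwise.

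Suppose that $\tau$ is clean. Since $j-\tau\le T$, the window and $g_{\tau+1},\dots,g_j$ determine the letters at positions $F_\tau+1,\dots,F_\tau+T$ through depth $j$. Thus $Y_\tau$ is a function of these tables and of the letters of the window, listed by position relative to the fronts.

Any two clean windows differ by a permutation of $\Sigma$. This permutation can be absorbed into the arguments of $g_{\tau+1}$ without changing its distribution. Hence $\mathbb E[Y_\tau\mid H_\tau]$ has the same value on all histories for which $\tau$ is clean.

Take an independent copy of the entire experiment, including the tables, and mark it with primes. Let $\theta$ be the first depth in $[t,j)$ that is clean in both experiments. Put $Z=Y_\theta-Y'_\theta$, or $Z=0$ if there is no such depth. The event $\theta=\tau$ is determined by $H_\tau$ and $H'_\tau$, so
$$\mathbb E[Z\mid H_t,H'_t]=0.$$

In each experiment, let $W$ consist of the cells whose position is within $2T$ of the front $F_t$ of their fork. By (3) and Lemma 13, except with probability $4n^{-0.9K}$, both experiments have regular forks and satisfy $\operatorname{acc}_{(t,j]}(W)<K$. Assume this.

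The interval $(t,j]$ consists of $2K$ blocks of $K$ layers. At most $2K-2$ of them contain an accident on $W$ in either experiment. So some block $(\tau-K,\tau]$ with $\tau<j$ contains none.

By Lemma 15, each front advances by less than $4K$ between depths $t$ and $j$. The window $U$ at depth $\tau$ therefore satisfies $U^+\subseteq W$. By Lemma 14(1) and (5), $\tau$ is clean in both experiments. Thus $\theta$ exists, and since $4K<T$, we have $Z=Y-Y'$.

In all cases $|Y-Y'-Z|\le\ell^2$. Jensen's inequality now gives
$$\mathbb E|M-\mathbb EM|\le\mathbb E|M-M'|\le\mathbb E|Y-Y'-Z|\le4\ell^2n^{-0.9K}.$$

Let $C$ be the covariance in the statement, and put $\varphi=\mathbf 1[P_i=P]-\Pr_x[P_i=P]$. Since $i\le t$, the product $\varphi(x)\varphi(y)$ is determined by $H_t$. It has mean 0 and absolute value at most 1. Hence
$$\mathbb E[C^2]=\mathbb E[\varphi(x)\varphi(y)Y]=\mathbb E[\varphi(x)\varphi(y)(M-\mathbb EM)]\le4\ell^2n^{-0.9K}.$$
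By Markov's inequality, $|C|>n^{-K/4}$ has probability at most $4\ell^2n^{-0.4K}\le e^{-K}$. ■

**Lemma 19** *Condition (T2) holds w.h.p.*

**Proof** Assume (4) and the conclusions of Lemmas 16–18. Put $\kappa_i=\mathbb E_x[F_d-F_{i^*}]$. Summing Lemma 18 over $i^*<j\le d$ and dividing by $\Pr_x[P_i=P]$ gives
$$\big|\mathbb E_x[F_d-F_{i^*}\mid P_i=P]-\kappa_i\big|\le d\,n^{5.1-K/4}.$$

When $P_i=P$, the quantity $F_{i^*}-F_i-s_i(P)$ is nonnegative, and it vanishes outside $E_{i,P}$. It is at most $4K$ for a regular fork and at most $\ell$ for any fork. Its conditional expectation is thus at most
$$n^{5.1}\big(4Kn^{-5.4}+\ell n^{-K/2}\big).$$
Both errors tend to zero as $n\to\infty$, uniformly over the permitted $d$. ■

### A.4. Forced gains determine a layer

**Lemma 20** *Condition (T3) holds w.h.p.*

**Proof** Write $g=g_{i+1}$ and $g'=g_{i+2}$. We repeatedly use the following bound:

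> $(*)$ Among at most $n$ independent events, each of probability at most $3/n$, the probability that $K$ or more occur is at most $3^K/K!\le e^{-K}$.

By $(*)$, w.h.p. both tables are *sparse*: no letter occurs more than $K$ times in a row or column, and two distinct columns agree in at most $K$ rows. In particular the rows of $g$ are not constant, so $s_i$ takes the value 0.

Fix distinct bigrams $bc$ and $b''c''$, and let $C=g(b,c)$ and $C''=g(b'',c'')$.

*Equal images.* Condition on the rows and columns of $g$ indexed by $b$ and $b''$, and suppose that $C=C''$. Choose disjoint sets $A_1,A_2,A_3\subseteq\Sigma\setminus\{b,b''\}$ of size $\lfloor n/4\rfloor$. For $b'\in A_3$, consider three events:

- $g(a,b')=g(a,b)$ for some $a\in A_1$;
- $g(a,b')=g(a,b'')$ for some $a\in A_2$;
- $g(b',c')=C$ for some $c'\in A_1$.

All of these events, over all $b'$, concern disjoint sets of unrevealed entries. Each has probability $1-(1-1/n)^{\lfloor n/4\rfloor}\ge1/5$. When all three hold for $b'$, the bigram $b'c'$ is a common neighbor. Chernoff's bound gives at least $\sqrt n$ common neighbors, except with probability $e^{-\Omega(n)}$.

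*Different images.* Fix a sparse $g$ with $C\ne C''$. Let $R$ be the set of pairs $(B,B'')$ for which there are $a$, $a''$ and $b'\notin\{b,b''\}$ with
$$B=g(a,b)=g(a,b'),\qquad B''=g(a'',b'')=g(a'',b').$$
Given $B$, there are at most $K$ choices for each of $a$, $b'$ and $a''$ in turn. The symmetric bound holds given $B''$. So each letter occurs in at most $2K^3$ pairs of $R$. Greedy coloring divides $R$ into at most $4K^3$ classes, within each of which distinct pairs share no letter. Each class has at most $n$ pairs.

Call $(B,B'')\in R$ *live* if some letter $C'$ satisfies
$$g'(B,C')=g'(B,C)\qquad\text{and}\qquad g'(B'',C')=g'(B'',C'').$$
These equations have probability $1/n$ for $C'\in\{C,C''\}$ and $1/n^2$ for every other $C'$, even when $B=B''$. Hence a pair is live with probability at most $3/n$. Within a class these events concern disjoint rows of $g'$. By $(*)$, w.h.p. there are at most $4K^4$ live pairs.

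Every common neighbor $b'c'$ gives a live pair, with $C'=g(b',c')$. Given this pair, sparsity leaves at most $K^2$ choices for $b'$, then $K$ for $C'$, and then $K$ for $c'$. There are therefore at most $4K^8<\sqrt n$ common neighbors.

A union bound over $i$ and the pairs of bigrams completes the proof, and with it the proof of Lemma 6. ■

### A.5. Proof from Section 5.1

**Proof of Proposition 12**

*Item 1.* The reflected tables $\tilde g_j(a,b)=g_j(b,a)$ form a uniformly random cascade with composition $\tilde h(w)=h(w^R)^R$. W.h.p. it satisfies (4). For $d\ge n$, the first inequality in (5) then shows that a random fork has $F_d\ge d$ in the reflected cascade with probability at most $n^{-K/2}$.

For $|w|=|u|=\ell$, the string $h_w(u^R)$ consists of the last $\ell$ letters of $h(wu^R)$. So if $v^R$ and $v'^R$ have the same tail function under $h$, then $\tilde h(uv)$ and $\tilde h(uv')$ share their first $\ell$ letters. This means that $F_d\ge d$. Two independent uniform strings of length $\ell$ thus have the same tail function with probability at most $n^{-K/2}$. This probability is at least the reciprocal of the number of tail functions.

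*Item 2.* A random table never outputs the letter 1 with probability $(1-1/n)^{n^2}\ge e^{-n-2}$. For $d\ge e^{2n}$, some $g_j$ with $j<d$ has this property with probability $1-o(1)$.

Condition on the least such $j$ and on all table entries except those in row 1 and column 1 of $g_{j+1}$. The remaining $2n-1$ entries are uniform and never used. Thus $h$ is fixed, and the answer is independent of these entries. By Definition 2, a given answer is equivalent to the target for at most $(n!)^2$ tables $g_{j+1}$. Its conditional success probability is at most $(n!)^2/n^{2n-1}=o(1)$.

*Item 3.* We adapt Moore's (1956) combination lock. Assign to each letter a pair in $\{0,1\}^2$, called its *bit* and *flag*, so that all four pairs occur. For $w\in\{0,1\}^d$, define $g_j(a,b)$ to be a fixed representative of the following pair. Its bit is the bit of $b$, and its flag is 1 iff $a$ has flag 1 and $b$ has bit $w_j$.

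The composition preserves bits. Its output has flag 1 at position $p$ iff the input has flag 1 at position $p-d$ and bits $w$ at positions $p-d+1,\dots,p$. These $2^d$ compositions are distinct. Those for $w$ and $w'$ agree on every input whose bits contain neither $w$ nor $w'$. A distinguishing list must therefore contain at least $2^d-1$ distinct bit strings of length $d$ as factors, and its total length is at least that number. ■
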